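# Subspace Pruning via Volume Exchange: Retaining Koopman Eigenfunctions with Linear Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning a dictionary until its span is nearly Koopman-invariant can destroy eigenfunctions that the dictionary approximates well. The bound of Shah and Cortés on this loss grows exponentially with the number of pruning steps. We show by example that their algorithms can incur exponential loss, and we give a selection rule that avoids it. Consider any $s$-dimensional dictionary span on which the Koopman operator is injective, and any tolerance $\epsilon\in(0,1)$. We construct a subspace with invariance proximity at most $\epsilon$ that lies within $s\eta/\epsilon$ of every unit-norm $\eta$-approximate eigenfunction in the span. A corresponding linear bound holds for admissible eigenfunctions outside the span with nonzero eigenvalue. For a random subspace, $s$ can be replaced by $2\sqrt s$ in root mean square for each fixed function. Over the class of all such systems, both bounds are optimal up to a factor $O(s^{O(\epsilon)})$ for $\epsilon\le 2/5$, and the constant $s/\epsilon$ is asymptotically exact as $\epsilon\to0$ with $s$ fixed. For complex observables and $\epsilon<1/3$, no deterministic bound independent of $s$ exists for approximate eigenfunctions, even when the operator has condition number at most three.

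## I. Introduction

A finite-dimensional Koopman model is built on a subspace of observables, and this subspace has two jobs. It should be nearly invariant, so that the model predicts accurately. It should also stay close to the eigenfunctions that the dictionary can represent, so that the model describes the relevant dynamics. Pruning secures the first property by discarding directions, which puts the second at risk. This paper studies how much of the second property must be given up, without assuming that the dynamics preserve a measure or that the operator is normal or well conditioned.

### Literature Review

Extended Dynamic Mode Decomposition [2] projects the Koopman operator onto the span of a dictionary. Its worst-case relative error is the invariance proximity of that span [3]. Haseli and Cortés developed algorithms that extract the largest invariant subspace [4] or a subspace meeting a prescribed tolerance [5], [6]. Shah and Cortés [1], [7], [8] recast pruning in terms of principal vectors, and Conradie et al. [9] independently proposed a one-step truncation based on principal angles.

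The closest result to ours is [1, Theorem 5.7]. It bounds the distance from an eigenfunction to the pruned subspace by its initial distance times a product with one factor per pruning step. To our knowledge, this is the best published guarantee of its kind for general dynamics. Filtered EDMD [10] preserves the eigenpairs with nonzero eigenvalue that are represented exactly, and [11] searches for invariant sub-dictionaries. Residual methods [12] certify approximate eigenfunctions individually, and [13] collects those with eigenvalue one. The fragility of repeated orthogonal deflation is also familiar from the staircase algorithm [14].

Our tools come from other areas. Selection by maximum volume underlies rank-revealing factorizations [15]–[17]. The randomized construction combines optimal designs [18] with expectation formulas for determinantal sampling [19], [20]. The main lower bound uses the power weights behind Babenko's conditional bases [21] and the Helson–Szegő theory of the angle between past and future [22].

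### Statement of Contributions

Throughout, the Koopman operator is injective on a dictionary span of dimension $s$, and $\epsilon\in(0,1)$ is the tolerance.

**(1) Linear retention.** We construct one subspace $\mathcal S^*$ that meets the tolerance and retains all approximate eigenfunctions with loss factor $\min\{\dim\mathcal S^*+1,s\}/\epsilon$ (Theorem 4.3). A finite exchange algorithm attains this bound up to any factor $\alpha>1$ (Theorem 4.4).

**(2) External eigenfunctions.** For this subspace, a single factor linear in the retained dimension replaces the product in [1, Theorem 5.7]. The norm of the operator on the dictionary and the principal-angle gaps no longer appear (Theorem 5.1).

**(3) Randomized retention.** A random subspace that always meets the tolerance achieves the loss factor $2\sqrt s/\epsilon$ in root mean square (Theorem 5.3).

**(4) Lower bounds.** The algorithms of [1] can lose an exponential factor (Proposition 6.1). For $\epsilon\le2/5$, no method improves our worst-case factors by more than $O(s^{O(\epsilon)})$ (Corollary 6.3). The examples showing this are ill conditioned. For complex observables and fixed $\epsilon<1/3$, a deterministic loss factor of order $\sqrt{\ln s}$ is unavoidable already at condition number three (Theorem 6.4).

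### Notation

The scalar field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and inner products are linear in the first argument. We write $[k]=\{1,\dots,k\}$. The orthogonal projection onto $\mathcal U$ is $P_{\mathcal U}$, and $\mathcal V\ominus\mathcal U$ is the orthogonal complement of $\mathcal U$ in $\mathcal V$. The volume $\operatorname{vol}(g_1,\dots,g_r)$ is the square root of the Gram determinant, with value $1$ for the empty list. The principal submatrix of $A$ indexed by $J$ is $A_J$.

## II. Preliminaries

This section fixes the setting and recalls the result that we improve.

### A. The Koopman Operator

For a system $x^+=T(x)$, the Koopman operator is $\mathcal K\psi=\psi\circ T$. It acts linearly on an inner product space $\mathcal F$ of $\mathbb F$-valued observables. Eigenvalues are taken in $\mathbb F$. The setting of [1] is $\mathbb F=\mathbb R$, and the choice $\mathbb F=\mathbb C$ covers oscillatory eigenfunctions.

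**Standing Assumption.** As in [1], the dictionary spans a subspace $\mathcal S_0\subset\mathcal F$ of finite dimension $s\ge1$ on which $\mathcal K$ is injective.

**Remark 2.1 (Matrices as Koopman Operators).** Every $A\in\mathbb F^{m\times m}$ arises in this way. Take $T(x)=A^\top x$, the observables $\psi_c(x)=c^\top x$, and the empirical $L_2$ inner product on the $m$ coordinate vectors scaled by $\sqrt m$. Then $c\mapsto\psi_c$ is an isometry and $\mathcal K\psi_c=\psi_{Ac}$. We therefore describe examples as linear maps. □

### B. Invariance Proximity

For nonzero subspaces of equal finite dimension, the largest principal angle satisfies [23]

$$\sin\theta_{\max}(\mathcal U,\mathcal V)=\max_{x\in\mathcal U,\ \|x\|=1}\operatorname{dist}(x,\mathcal V)=\|P_{\mathcal U}-P_{\mathcal V}\|.\tag{1}$$

The invariance proximity of $\mathcal S\subseteq\mathcal S_0$ is $\delta(\mathcal S)=\sin\theta_{\max}(\mathcal S,\mathcal{KS})$, with $\delta(\{0\})=0$. Given $\epsilon\in(0,1)$, we call $\mathcal S\subseteq\mathcal S_0$ *feasible* if $\delta(\mathcal S)\le\epsilon$.

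The *defect* of $g\in\mathcal S_0$ is

$$\rho(g)=\operatorname{dist}(g,\operatorname{span}(\mathcal Kg)).$$

For $g\ne0$, it equals $\|g\|\sin\theta(g,\mathcal Kg)$. Thus $g$ is an $\eta$-approximate eigenfunction in the sense of [1] exactly when $\rho(g)\le\eta\|g\|$.

### C. Pruning via Principal Vectors

The algorithms of [1] pass repeatedly to the orthogonal complement of some principal vectors of the current subspace, until that subspace is feasible. SPV removes the vector with the largest angle. MPV removes all vectors whose angle has sine above the tolerance. The hybrid algorithm runs MPV with a coarser tolerance and then SPV.

An eigenfunction $f\in\mathcal F$ is *$\mathcal S_0$-admissible with constant $L_\perp$* if $f^\perp=f-P_{\mathcal S_0}f$ satisfies $\|\mathcal Kf^\perp\|\le L_\perp\|f^\perp\|$.

**Theorem 2.2 (Multi-Step Bound [1, Theorem 5.7]).** *Let $\mathcal S_N$ result from $N$ MPV steps, let $\gamma_k$ be the smallest principal sine dropped at step $k$, and let $\|\mathcal K|_{\mathcal S_0}\|\le L$. Let $f$ be a unit eigenfunction with eigenvalue $\lambda\neq0$ that is $\mathcal S_0$-admissible with constant $L_\perp$ and has $\operatorname{dist}(f,\mathcal S_0)\le\eta<1$. Then*

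$$\operatorname{dist}(f,\mathcal S_N)\le\eta\prod_{k=1}^N\sqrt{1+\frac1{\gamma_k^2}\Big(2+\frac{4(L_\perp+L)}{|\lambda|}\Big)^2}.\tag{2}$$

Every factor in (2) is at least $\sqrt5$, and $N$ can equal $s$.

## III. Problem Statement

We measure the loss caused by pruning through a quantity that depends only on the output.

**Definition 3.1 (Retention Constant).** The retention constant $\Lambda(\mathcal S)$ of $\mathcal S\subseteq\mathcal S_0$ is the least $c\ge0$ such that

$$\operatorname{dist}(g,\mathcal S)\le c\,\rho(g)\quad\text{for all }g\in\mathcal S_0.$$

If there is no such $c$, then $\Lambda(\mathcal S)=\infty$.

**Problem 3.2 (Pruning with Retention).** Given $\mathcal S_0$ and $\epsilon$, find a feasible subspace whose retention constant is small.

Taking the span of all functions with small relative defect does not solve the problem. These functions may be nearly dependent, and their differences may then be far from invariant. One must choose a well-separated family among them that still approximates all the others.

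Section IV makes this choice. Section V treats external eigenfunctions and random subspaces. Section VI proves the lower bounds, using two auxiliary results from the Appendix.

## IV. Subspace Pruning via Volume Exchange

We scale every candidate function to have unit defect, so that better approximate eigenfunctions become longer vectors. We then select a family of large volume.

### A. Normalized Candidates

Let $\mathcal N$ be the largest $\mathcal K$-invariant subspace of $\mathcal S_0$, which can be computed as in [4]. Injectivity gives $\mathcal{KN}=\mathcal N$. Put $\mathcal V=\mathcal S_0\ominus\mathcal N$ and $n=\dim\mathcal V$. If $n=0$, then $\mathcal S_0$ itself satisfies all our upper bounds, so the proofs assume $n\ge1$. Define

$$\rho_0(g)=\operatorname{dist}\big(g,\mathcal N+\operatorname{span}(\mathcal Kg)\big),\qquad \mathcal G=\{g\in\mathcal V:\rho_0(g)=1\}.$$

**Lemma 4.1 (Reduction to Candidates).** *The set $\mathcal G$ is compact and spans $\mathcal V$. For each $g\in\mathcal S_0$ there is $g'\in\mathcal G$ such that*

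$$\operatorname{dist}(g,\mathcal S)\le\rho(g)\operatorname{dist}(g',\mathcal S)\quad\text{whenever }\mathcal N\subseteq\mathcal S\subseteq\mathcal S_0.$$

*Proof.* Let $Q=I-P_{\mathcal N}$ and $0\neq g\in\mathcal V$. If $Q\mathcal Kg=0$, then $\mathcal Kg\in\mathcal N=\mathcal{KN}$, and injectivity forces $g\in\mathcal N$, which is impossible. Hence $\rho_0(g)=\operatorname{dist}(g,\operatorname{span}(Q\mathcal Kg))$ is continuous on $\mathcal V\setminus\{0\}$.

If $\rho_0(g)=0$, then $Q\mathcal Kg$ is a multiple of $g$. This makes $\mathcal N+\operatorname{span}(g)$ invariant, contrary to the maximality of $\mathcal N$. So $\rho_0$ is positive on the unit sphere of $\mathcal V$. Since $\rho_0(cg)=|c|\rho_0(g)$, the set $\mathcal G$ is the image of that sphere under $g\mapsto g/\rho_0(g)$. This proves the first claim.

The second claim is trivial for $g\in\mathcal N$. For any other $g\in\mathcal S_0$, we have $0<\rho_0(P_{\mathcal V}g)=\rho_0(g)\le\rho(g)$, and $g'=P_{\mathcal V}g/\rho_0(g)$ has the required property. ∎

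For a list $B=(g_1,\dots,g_r)$ in $\mathcal G$, let $\mathcal S(B)=\mathcal N\oplus\operatorname{span}(B)$. Let $d_i$ be the distance from $g_i$ to the span of the other entries. By the definition of $\mathcal G$, there are unit vectors $h_i$ with

$$g_i-h_i\in\mathcal N+\operatorname{span}(\mathcal Kg_i).\tag{3}$$

**Lemma 4.2 (Separation Implies Near Invariance).** *If $B$ is nonempty and linearly independent, then*

$$\delta(\mathcal S(B))\le\max_{c\neq0}\frac{\|\sum_ic_ih_i\|}{\|\sum_ic_ig_i\|}\le\sum_{i=1}^r\frac1{d_i}.\tag{4}$$

*Proof.* Write a unit vector of $\mathcal S(B)$ as $x=x_0+\sum_ic_ig_i$ with $x_0\in\mathcal N$. Orthogonality gives $\|\sum_ic_ig_i\|\le1$. By (3) and $\mathcal{KN}=\mathcal N$, we have $x-\sum_ic_ih_i\in\mathcal{KS}(B)$. The first inequality now follows from (1). The second follows from $\|h_i\|=1$ and $|c_j|d_j\le\|\sum_ic_ig_i\|$ for each $j$. ∎

### B. The Maximum-Volume Subspace

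For a list of length $r$, define

$$\Phi(B)=\frac{\epsilon^r}{r!}\operatorname{vol}(B).$$

If $B$ is independent, then deleting $g_i$ or appending $g\in\mathcal G$ multiplies $\Phi$ by

$$\frac{r}{\epsilon d_i}\qquad\text{or}\qquad\frac{\epsilon\operatorname{dist}(g,\mathcal S(B))}{r+1},\tag{5}$$

respectively. The first ratio controls invariance and the second controls retention. Write

$$q(\mathcal S)=\min\{\dim\mathcal S+1,\ s\}.$$

**Theorem 4.3 (Linear Retention).** *For every $\epsilon\in(0,1)$, there is a feasible subspace $\mathcal S^*\supseteq\mathcal N$ with*

$$\Lambda(\mathcal S^*)\le\frac{q(\mathcal S^*)}{\epsilon}\le\frac s\epsilon.$$

*Proof.* By compactness, $\Phi$ attains a maximum over the lists in $\mathcal G$ of length at most $n$. Let $B$ be a maximizer, let $r$ be its length, and set $\mathcal S^*=\mathcal S(B)$. Since $\Phi(B)\ge\Phi(\emptyset)=1$, the list is independent.

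If $r=0$, then $\mathcal S^*=\mathcal N$ is invariant. Otherwise, maximality and (5) give $d_i\ge r/\epsilon$ for all $i$, and (4) yields $\delta(\mathcal S^*)\le\epsilon$.

If $r=n$, then $\mathcal S^*=\mathcal S_0$ and $\Lambda(\mathcal S^*)=0$. Otherwise $r+1\le q(\mathcal S^*)$, and maximality and (5) give $\operatorname{dist}(g,\mathcal S^*)\le(r+1)/\epsilon$ for all $g\in\mathcal G$. Lemma 4.1 completes the proof. ∎

### C. The Exchange Algorithm

The proof only compares lists that differ in one entry. A local search therefore suffices.

**Algorithm 1: Volume Exchange**

*Input:* $\mathcal S_0$, $\mathcal K|_{\mathcal S_0}$, $\epsilon\in(0,1)$, $\alpha>1$.

1. Compute $\mathcal N$ and set $B\leftarrow\emptyset$.
2. While $\delta(\mathcal S(B))>\epsilon$, delete an entry of $B$ with smallest $d_i$.
3. If some $g\in\mathcal G$ has $\operatorname{dist}(g,\mathcal S(B))>\alpha(|B|+1)/\epsilon$, append it to $B$ and go to Step 2.
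4. Return $\mathcal S(B)$.

In contrast with SPV and MPV, this procedure can recover a direction that it has discarded.

**Theorem 4.4 (Correctness and Termination).** *Let $D=\max_{g\in\mathcal G}\|g\|$. In exact arithmetic, Algorithm 1 performs at most $s\log_\alpha\max\{1,\epsilon D\}$ insertions, and no more deletions than insertions. Its output $\mathcal S$ is feasible, contains $\mathcal N$, and satisfies $\Lambda(\mathcal S)\le\alpha\,q(\mathcal S)/\epsilon$.*

*Proof.* An inserted function lies outside $\mathcal S(B)$, so the list stays independent. When a deletion occurs, (4) gives $\min_id_i<|B|/\epsilon$, so $\Phi$ increases by (5). Each insertion multiplies $\Phi$ by more than $\alpha$. Initially $\Phi=1$, and Hadamard's inequality gives $\Phi\le\max\{1,\epsilon D\}^s$ throughout. This bounds the number of insertions. The list starts empty, which bounds the number of deletions.

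At termination, Step 2 ensures feasibility. Step 3 gives the bound on $\Lambda$ as in the proof of Theorem 4.3. ∎

**Remark 4.5 (Implementing Step 3).** Fix an orthonormal basis of $\mathcal V$. Let $\Pi$ and $Z(\mu)$ be the matrices of the quadratic forms $\operatorname{dist}(g,\mathcal S(B))^2$ and $\|g-\mu Q\mathcal Kg\|^2$, and put $c=\alpha(|B|+1)/\epsilon$. Step 3 succeeds exactly when $c^2Z(\mu)-\Pi$ has a negative eigenvalue for some $\mu\in\mathbb F$. A corresponding eigenvector, scaled into $\mathcal G$, can then be inserted.

For $\mathbb F=\mathbb R$, this is a level-set test in the spirit of [24]. The matrix is positive definite at $\mu=0$, so its determinant is a nonzero polynomial in $\mu$ of degree at most $2s$. The inertia is constant between real roots, and having a negative eigenvalue is an open condition. It thus suffices to test one point in each of at most $2s+1$ intervals. For $\mathbb F=\mathbb C$, the search is over two real parameters. □

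## V. Retention Properties

We now pass from functions in the dictionary span to true eigenfunctions outside it. We then show that randomization lowers the loss for each individual function.

### A. Retention of External Eigenfunctions

**Theorem 5.1 (Linear Bound for External Eigenfunctions).** *Let $\mathcal S^*$ be the subspace of Theorem 4.3. Every eigenfunction $f$ with eigenvalue $\lambda\ne0$ that is $\mathcal S_0$-admissible with constant $L_\perp$ satisfies*

$$\operatorname{dist}(f,\mathcal S^*)\le\operatorname{dist}(f,\mathcal S_0)\sqrt{1+\frac{q(\mathcal S^*)^2}{\epsilon^2}\Big(1+\frac{L_\perp}{|\lambda|}\Big)^2}.\tag{6}$$

*The output of Algorithm 1 satisfies the same bound with $\alpha q$ in place of $q$.*

*Proof.* Write $f=g+f^\perp$ with $g=P_{\mathcal S_0}f$, and put $\eta=\|f^\perp\|$. The eigenvalue equation gives $g-\lambda^{-1}\mathcal Kg=\lambda^{-1}\mathcal Kf^\perp-f^\perp$. Hence

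$$\rho(g)\le(1+L_\perp/|\lambda|)\,\eta.\tag{7}$$

(For $\lambda=1$, this residual estimate is also used in [13].) For every $\mathcal S\subseteq\mathcal S_0$, orthogonality gives

$$\operatorname{dist}(f,\mathcal S)^2=\eta^2+\operatorname{dist}(g,\mathcal S)^2.\tag{8}$$

Combine (7) and (8) with Theorem 4.3 or Theorem 4.4. ∎

**Remark 5.2 (Comparison with Theorem 2.2).** The hypotheses of Theorem 2.2 imply those of Theorem 5.1, and both subspaces meet the same tolerance once pruning terminates. The bound (6) involves none of $N$, $L$ and $\gamma_k$, and it is controlled by the retained dimension however large the dictionary is. The two results concern different algorithms. When MPV stops after very few steps, (2) may be the smaller bound. We do not claim that $\mathcal S^*$ has maximal dimension, but every feasible subspace containing it inherits the bound (6). □

### B. Randomized Retention

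**Theorem 5.3 (Square-Root Retention in Mean Square).** *For every $\epsilon\in(0,1)$, there is a random subspace $\mathcal S$, taking finitely many values, all feasible and containing $\mathcal N$, such that*

$$\mathbb E\operatorname{dist}(g,\mathcal S)^2\le\frac{4s}{\epsilon^2}\rho(g)^2\quad\text{for all }g\in\mathcal S_0.$$

*Consequently, each $f$ as in Theorem 5.1 satisfies*

$$\mathbb E\operatorname{dist}(f,\mathcal S)^2\le\operatorname{dist}(f,\mathcal S_0)^2\Big(1+\frac{4s}{\epsilon^2}\Big(1+\frac{L_\perp}{|\lambda|}\Big)^2\Big).$$

*Proof.* *Step 1: a design.* Identify $\mathcal V$ with $\mathbb F^n$. Following [18], let $G$ maximize the determinant over the convex hull of $\{gg^*:g\in\mathcal G\}$. By Lemma 4.1, the maximizer exists and is positive definite. Write it as a finite convex combination $G=\sum_{i=1}^m\pi_ig_ig_i^*$ with $\pi_i>0$. Differentiating $\ln\det((1-u)G+ugg^*)$ at $u=0$ gives

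$$g^*G^{-1}g\le n\quad\text{for all }g\in\mathcal G.\tag{9}$$

Put $t=\epsilon^2/2$. Let $X$ have columns $x_i=\sqrt{t\pi_i}\,g_i$, and let $A=X^*X$. Let $R$ be the Gram matrix of the vectors $\sqrt{t\pi_i}\,h_i$, with $h_i$ as in (3). Then $XX^*=tG$ and $\operatorname{tr}R=t$.

Since $\det(I+A)=\sum_{J\subseteq[m]}\det A_J$, we may draw $J$ with probability $\det A_J/\det(I+A)$. Set $\mathcal S_J=\mathcal N\oplus\operatorname{span}(g_i:i\in J)$. The next two steps rederive the expectation formulas of [19], [20] in the form needed here.

*Step 2: invariance.* For $u\ge0$, every $\det(A_J+uR_J)$ is nonnegative. When $A_J$ is invertible, this determinant is at least $\det A_J\,(1+u\operatorname{tr}(A_J^{-1}R_J))$. Summing over $J$ gives

$$\frac{\det(I+A+uR)}{\det(I+A)}\ge1+u\,\mathbb E\operatorname{tr}(A_J^{-1}R_J).$$

Comparing derivatives at $u=0$, we obtain

$$\mathbb E\operatorname{tr}(A_J^{-1}R_J)\le\operatorname{tr}((I+A)^{-1}R)\le t.$$

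The first inequality in (4) implies $\delta(\mathcal S_J)^2\le\operatorname{tr}(A_J^{-1}R_J)$. By Markov's inequality, $\mathcal S_J$ is feasible with probability at least $1/2$.

*Step 3: retention.* For $g\in\mathcal G$, expansion in principal minors gives

$$\sum_J\det A_J\operatorname{dist}(g,\mathcal S_J)^2=\sum_J\operatorname{vol}\big((x_i)_{i\in J},g\big)^2=\det\begin{bmatrix}I+A&X^*g\\g^*X&g^*g\end{bmatrix}.$$

Dividing by $\det(I+A)$ and using (9),

$$\mathbb E\operatorname{dist}(g,\mathcal S_J)^2=g^*g-g^*X(I+A)^{-1}X^*g=g^*(I+tG)^{-1}g\le\frac nt.$$

Let $\mathcal S$ be $\mathcal S_J$ conditioned on feasibility. Conditioning at most doubles this expectation, which gives the bound $4s/\epsilon^2$ on $\mathcal G$. Lemma 4.1 extends it to $\mathcal S_0$. Finally, (7) and (8) give the statement for $f$. ∎

## VI. Limits of Subspace Pruning

We first show that no sharper analysis can give the algorithms of [1] a polynomial bound. We then prove lower bounds that apply to every method.

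### A. Exponential Loss under Principal-Vector Pruning

**Proposition 6.1 (Loss of a Well-Represented Eigenfunction).** *Let $s\ge2$ and $\epsilon<1/\sqrt2$. There is a system in which $\mathcal K$ has condition number below $3$ and a unit eigenfunction $f$ with*

$$\lambda=1,\qquad L_\perp=2,\qquad\operatorname{dist}(f,\mathcal S_0)\le\frac1{2^s-1},$$

*and for which SPV, MPV and the hybrid algorithm all prune $\mathcal S_0$ to $\{0\}$.*

*Proof.* Let $e_0,\dots,e_s$ be an orthonormal basis of $\mathcal F$, and set

$$\mathcal Ke_0=e_0-e_s,\qquad\mathcal Ke_1=2e_s,\qquad\mathcal Ke_j=2e_{j-1}\quad(2\le j\le s).$$

The squared singular values are $4$ and $3\pm\sqrt5$, so the condition number is below $3$. Put $\mathcal U_m=\operatorname{span}(e_0,\dots,e_{m-1})$ and $\mathcal S_0=\mathcal U_s$. The vector $(2^s-1)e_0+\sum_{j=1}^s2^{s-j}e_j$ is fixed by $\mathcal K$, and its normalization $f$ has the stated properties.

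For $2\le m\le s$, we have $\mathcal{KU}_m=\mathcal U_{m-1}\oplus\operatorname{span}(e_s)$. The only nonzero principal angle is therefore $\pi/2$, with principal vector $e_{m-1}\in\mathcal U_m$. Each pruning step thus takes $\mathcal U_m$ to $\mathcal U_{m-1}$. Since $\delta(\mathcal U_1)=1/\sqrt2>\epsilon$, the last direction is removed as well. ∎

On this example, (6) gives $\operatorname{dist}(f,\mathcal S^*)\le\sqrt{1+9s^2/\epsilon^2}\,/\,(2^s-1)$.

### B. Worst-Case Optimality

Put $\tilde\epsilon=\epsilon/\sqrt{1-\epsilon^2}$. The next construction has $s$ approximate eigenfunctions whose defects add up almost coherently. Their eigenvalues are so widely separated that a feasible subspace must give up one of them.

**Theorem 6.2 (Lower Bound for Every Feasible Subspace).** *Let $H\in(1/2,1)$, $\ell>0$, and*

$$0<c<s^H\Big(\frac1{\tilde\epsilon}-\frac1{\sin\pi H}\Big).$$

*Over either field, there is a system with $\dim\mathcal S_0=s$ and eigenfunctions $f_1,\dots,f_s\notin\mathcal S_0$ with the following properties. Each $f_i$ has an eigenvalue $\lambda_i\ne0$ and is $\mathcal S_0$-admissible with constant $\ell|\lambda_i|$. For every feasible $\mathcal S$, there is $i\in[s]$ such that $g_i=P_{\mathcal S_0}f_i$ satisfies $\operatorname{dist}(g_i,\mathcal S)\ge c\rho(g_i)>0$, and*

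$$\operatorname{dist}(f_i,\mathcal S)\ge\operatorname{dist}(f_i,\mathcal S_0)\sqrt{1+c^2(1+\ell)^2}.$$

*Proof.* Put $\sigma=\sin\pi H$. The hypothesis on $c$ lets us choose $\beta$ and $\tau$ with

$$\beta>\tilde\epsilon s^{-H},\qquad c\beta<\tau<1-\tilde\epsilon/\sigma.$$

*Step 1: the operator on the dictionary.* Let $w_1,\dots,w_s$ be the basis of $\mathcal S_0=\mathbb F^s$ from Lemma A.1. Let $g_1,\dots,g_s$ be the dual basis, so that $x=\sum_i\langle x,g_i\rangle w_i$ for all $x\in\mathcal S_0$. Form $\mathcal F$ by adjoining orthonormal vectors $e_0,\dots,e_s$ orthogonal to $\mathcal S_0$. For $t\in(0,1)$, define

$$\mathcal Kg_i=t^i(g_i+\beta e_0).$$

The map $D_t=P_{\mathcal S_0}\mathcal K|_{\mathcal S_0}$ satisfies $D_tg_i=t^ig_i$ and $D_t^*w_i=t^iw_i$. In particular, $\mathcal K$ is injective on $\mathcal S_0$.

Let $w=\sum_iw_i$, so that $\|w\|=s^H$. The vector $e_0-\beta w$ is orthogonal to $\mathcal{KS}_0$. The distance from $w/\|w\|$ to $\mathcal{KS}_0$ is therefore at least

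$$\frac{\beta s^H}{\sqrt{1+\beta^2s^{2H}}}>\epsilon.$$

Hence every feasible subspace is a proper subspace of $\mathcal S_0$.

*Step 2: for small $t$, every feasible $\mathcal S$ has $\max_i\operatorname{dist}(g_i,\mathcal S)>\tau$.* Suppose that feasible subspaces $\mathcal S^{(k)}$ violate this along a sequence $t_k\to0$. Projecting $\mathcal{KS}^{(k)}$ onto $\mathcal S_0$ shows that every unit vector of $\mathcal S^{(k)}$ is within $\epsilon$ of $D_{t_k}\mathcal S^{(k)}$. Consider the nonzero subspaces

$$\mathcal M_k=\mathcal S_0\ominus\mathcal S^{(k)},\qquad\mathcal M_k'=\mathcal S_0\ominus D_{t_k}\mathcal S^{(k)}=(D_{t_k}^*)^{-1}\mathcal M_k.$$

By (1), $\|P_{\mathcal M_k}-P_{\mathcal M_k'}\|\le\epsilon$. Along a subsequence, they converge to nonzero subspaces $\mathcal M$ and $\mathcal M'$ with

$$\|P_{\mathcal M}-P_{\mathcal M'}\|\le\epsilon,\qquad\|P_{\mathcal M}g_i\|\le\tau\quad(i\in[s]).\tag{10}$$

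Let $j$ be the largest index such that $\langle v,g_j\rangle\ne0$ for some $v\in\mathcal M$, and fix such a $v$. Then $\mathcal M\subseteq\operatorname{span}(w_1,\dots,w_j)$. Let $v_k=P_{\mathcal M_k}v$, which tends to $v$, and let $u_k'\in\mathcal M_k'$ be the normalization of $(D_{t_k}^*)^{-1}v_k$. For $i<j$ and large $k$,

$$\langle u_k',g_i\rangle=t_k^{\,j-i}\,\frac{\langle v_k,g_i\rangle}{\langle v_k,g_j\rangle}\,\langle u_k',g_j\rangle\longrightarrow0.$$

A limit point $u'$ of $(u_k')$ is thus a unit vector in $\mathcal M'\cap\operatorname{span}(w_j,\dots,w_s)$.

Put $u=P_{\mathcal M}u'$. By (10), $\|u-u'\|\le\epsilon$ and $\|u\|\ge\sqrt{1-\epsilon^2}$. Write $u=p+\langle u,g_j\rangle w_j$ with $p\in\operatorname{span}(w_1,\dots,w_{j-1})$. Lemma A.1 gives $\sigma\|p\|\le\|u-u'\|\le\tilde\epsilon\|u\|$. Consequently,

$$\|P_{\mathcal M}g_j\|\ge\frac{|\langle u,g_j\rangle|}{\|u\|}\ge1-\frac{\|p\|}{\|u\|}\ge1-\frac{\tilde\epsilon}\sigma>\tau.$$

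This contradicts (10). Fix a value of $t$ for which the claim holds.

*Step 3: the eigenfunctions.* Choose $b\in(\beta/(1+\ell),\beta)$ close to the left endpoint, and then $\nu>0$ small, so that $\eta=\sqrt{b^2+\nu^2}$ satisfies

$$(\beta-b)^2+\nu^2\le\ell^2\eta^2,\qquad c(1+\ell)\eta\le\tau.\tag{11}$$

Let $p_i=be_0+\nu e_i$. The vectors $e_0,p_1,\dots,p_s$ form a basis of $\mathcal F\ominus\mathcal S_0$. We may therefore extend $\mathcal K$ by setting $\mathcal Ke_0=0$ and $\mathcal Kp_i=t^i(p_i-\beta e_0)$.

Then $f_i=g_i+p_i$ satisfies $\mathcal Kf_i=t^if_i$ and $\operatorname{dist}(f_i,\mathcal S_0)=\eta$. The first inequality in (11) is admissibility with constant $\ell t^i$. Also $\rho(g_i)>0$, because $\mathcal Kg_i\notin\mathcal S_0$.

By Step 2 and (11), each feasible $\mathcal S$ has an index $i$ with $\operatorname{dist}(g_i,\mathcal S)\ge c(1+\ell)\eta$. The two conclusions follow from (7) and (8). ∎

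Let $C(s,\epsilon)$ be the infimum of all $c$ such that every system with $\dim\mathcal S_0=s$ has a feasible subspace with $\Lambda(\mathcal S)\le c$. Define $C_{\rm rand}(s,\epsilon)$ in the same way for random feasible subspaces, with the requirement $\mathbb E\operatorname{dist}(g,\mathcal S)^2\le c^2\rho(g)^2$ for all $g\in\mathcal S_0$.

**Corollary 6.3 (Worst-Case Retention Constants).** *For $s\ge1$ and $0<\epsilon\le2/5$,*

$$\frac{s^{1-\tilde\epsilon}}{2\tilde\epsilon}\le C(s,\epsilon)\le\frac s\epsilon,\qquad\frac{s^{1/2-\tilde\epsilon}}{2\tilde\epsilon}\le C_{\rm rand}(s,\epsilon)\le\frac{2\sqrt s}\epsilon.$$

*Moreover, $\lim_{\epsilon\to0}\epsilon\,C(s,\epsilon)=s$ for each fixed $s$.*

*Proof.* The upper bounds are Theorems 4.3 and 5.3. Since $\tilde\epsilon<1/2$, we may take $H=1-\tilde\epsilon$ in Theorem 6.2. Then $\sin\pi H\ge2\tilde\epsilon$, which gives the first lower bound.

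For a random feasible subspace, some fixed index $i$ satisfies the conclusion of Theorem 6.2 with probability at least $1/s$. This gives the second lower bound.

Finally, Theorem 6.2 yields $\liminf_{\epsilon\to0}\epsilon\,C(s,\epsilon)\ge s^H$ for each fixed $H\in(1/2,1)$. Let $H\to1$. ∎

In particular, both upper bounds are tight up to absolute constants when, in addition, $\epsilon\ln s\le1$.

### C. Well-Conditioned Operators

The preceding examples are ill conditioned. The next result shows that a bound on the condition number does not remove the dependence on $s$.

**Theorem 6.4 (No Dimension-Free Bound).** *Let $\mathbb F=\mathbb C$ and $s\ge2$. There is a system with $\dim\mathcal S_0=s$ and all singular values of $\mathcal K$ in $[1,3]$ such that, for every $\epsilon<1/3$, each feasible $\mathcal S$ satisfies*

$$\Lambda(\mathcal S)\ge\frac{1-3\epsilon}8\sqrt{\ln s}.$$

*Proof.* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Put $\mathcal F=\operatorname{span}(e_0,\dots,e_s)$ and $\mathcal S_0=\operatorname{span}(e_0,\dots,e_{s-1})$. Set $\mathcal K=2I+W$, where

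$$We_j=\sqrt{(j+1)/s}\;e_{j+1}\quad(j<s),\qquad We_s=0.$$

Since $\|W\|=1$, the singular values of $\mathcal K$ lie in $[1,3]$.

*Step 1: a discarded direction.* Let $\mathcal S$ be feasible and $\mathcal M=\mathcal F\ominus\mathcal S$. By (1), $\|P_{\mathcal M}WP_{\mathcal S}\|=\|P_{\mathcal M}\mathcal KP_{\mathcal S}\|\le3\epsilon$. The range of $P_{\mathcal M}W^*|_{\mathcal M}$ is orthogonal to $e_s\in\mathcal M$, so this map annihilates some unit vector $u\in\mathcal M$. Thus

$$\sum_{j=0}^s\frac js|u_j|^2=\|W^*u\|^2=\|P_{\mathcal S}W^*u\|^2\le9\epsilon^2.$$

Define $\chi e_j=\max\{1-j/s,0\}\,e_j$ on $\ell^2$, and put $v=\chi u\in\mathcal S_0$. The last display gives $\|u-v\|\le3\epsilon$, so $\|v\|\ge1-3\epsilon$.

*Step 2: a function that overlaps this direction.* Take $z$, $y$ and $m$ from Lemma A.2, applied to $v$, and put $g=\chi y\in\mathcal S_0$. Then

$$\operatorname{dist}(g,\mathcal S)\ge|\langle g,u\rangle|=|\langle y,v\rangle|=m.$$

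Let $a^*$ be the creation operator of that lemma. The commutator $a^*\chi-\chi a^*$ maps $e_j$ to $s^{-1}\sqrt{j+1}\,e_{j+1}$ for $j<s$ and annihilates the other basis vectors, so its norm is at most $1$. Hence

$$\|(a^*-\bar z)g\|\le\|(a^*-\bar z)y\|+\|y\|\le2\sqrt m.$$

On $\mathcal S_0$ we have $W=a^*/\sqrt s$. With $\lambda=2+\bar z/\sqrt s$, the inequality $\|\mathcal Kg\|\ge\|g\|$ gives

$$\rho(g)=\frac{\|g\|}{\|\mathcal Kg\|}\operatorname{dist}(\mathcal Kg,\operatorname{span}(g))\le\|(\mathcal K-\lambda)g\|\le2\sqrt{m/s}.$$

Therefore $\Lambda(\mathcal S)\ge\sqrt{ms}/2\ge\|v\|\sqrt{\ln s}/8$. ∎

## VII. Conclusions

Assuming only that the Koopman operator is injective on the dictionary span, an invariance tolerance can be met with a loss of eigenfunction accuracy that is linear in the retained dimension. Principal-vector pruning can lose an exponential factor under the same assumption. Over all systems, our constant $s/\epsilon$ is asymptotically exact as the tolerance tends to zero.

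Three questions remain open. The first is to close the factor $s^{O(\epsilon)}$ in Corollary 6.3. The second is to find the optimal growth at bounded condition number, which for complex observables and fixed $\epsilon<1/3$ lies between $\sqrt{\ln s}$ and $s$. The third is the floating-point behavior of Algorithm 1, which we have neither analyzed nor tested.

## References

[1] D. Shah and J. Cortés, "Subspace pruning via principal vectors for accurate Koopman-based approximations," arXiv:2605.13135, 2026.

[2] M. O. Williams, I. G. Kevrekidis, and C. W. Rowley, "A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition," *J. Nonlinear Sci.*, vol. 25, pp. 1307–1346, 2015.

[3] M. Haseli and J. Cortés, "Invariance proximity: Closed-form error bounds for finite-dimensional Koopman-based models," arXiv:2311.13033.

[4] M. Haseli and J. Cortés, "Learning Koopman eigenfunctions and invariant subspaces from data: Symmetric Subspace Decomposition," *IEEE Trans. Autom. Control*, vol. 67, pp. 3442–3457, 2022.

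[5] M. Haseli and J. Cortés, "Generalizing dynamic mode decomposition: Balancing accuracy and expressiveness in Koopman approximations," *Automatica*, vol. 153, 111001, 2023.

[6] M. Haseli and J. Cortés, "Recursive forward-backward EDMD: Guaranteed algebraic search for Koopman invariant subspaces," *IEEE Access*, vol. 13, pp. 61006–61025, 2025.

[7] D. Shah and J. Cortés, "A unified algebraic framework for subspace pruning in Koopman operator approximation via principal vectors," arXiv:2603.29001, 2026.

[8] D. Shah and J. Cortés, "Koopman subspace pruning in reproducing kernel Hilbert spaces via principal vectors," arXiv:2604.01459, 2026.

[9] G. Conradie, N. Boullé, J.-C. Loiseau, S. L. Brunton, and M. J. Colbrook, "Trustworthy Koopman operator learning: Invariance diagnostics and error bounds," arXiv:2603.15091, 2026.

[10] S. Chen, I. Mezić, and S. Tang, "Beyond invariant dictionary: Data-driven Koopman spectral recovery with filtered extended dynamic mode decomposition," arXiv:2608.02661, 2026.

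[11] H. Hong, Q. Li, M. J. Colbrook, and H. Lyu, "Finding Koopman invariant subspaces via personalized PageRank," arXiv:2605.24666, 2026.

[12] M. J. Colbrook and A. Townsend, "Rigorous data-driven computation of spectral properties of Koopman operators for dynamical systems," *Comm. Pure Appl. Math.*, vol. 77, pp. 221–283, 2024.

[13] D. Shah and J. Cortés, "Learning the omega-limit partition from approximate Koopman invariants," arXiv:2610.40977, 2026.

[14] A. Edelman and Y. Ma, "Staircase failures explained by orthogonal versal forms," *SIAM J. Matrix Anal. Appl.*, vol. 21, pp. 1004–1025, 2000.

[15] M. Gu and S. C. Eisenstat, "Efficient algorithms for computing a strong rank-revealing QR factorization," *SIAM J. Sci. Comput.*, vol. 17, pp. 848–869, 1996.

[16] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, pp. 47–51, 2001.

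[17] L. Schork and J. Gondzio, "Rank revealing Gaussian elimination by the maximum volume concept," Tech. Rep. ERGO 18-002, University of Edinburgh, 2019.

[18] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, pp. 363–366, 1960.

[19] M. Mutný, M. Dereziński, and A. Krause, "Convergence analysis of block coordinate algorithms with determinantal sampling," arXiv:1910.11561, 2019.

[20] M. Dereziński, R. Khanna, and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," arXiv:2002.09073, 2020.

[21] K. I. Babenko, "On conjugate functions," *Dokl. Akad. Nauk SSSR*, vol. 62, pp. 157–160, 1948.

[22] H. Helson and G. Szegő, "A problem in prediction theory," *Ann. Mat. Pura Appl.*, vol. 51, pp. 107–138, 1960.

[23] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed. Johns Hopkins University Press, 2013.

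[24] R. Byers, "A bisection method for measuring the distance of a stable matrix to the unstable matrices," *SIAM J. Sci. Stat. Comput.*, vol. 9, pp. 875–881, 1988.

[25] K. E. Cahill and R. J. Glauber, "Ordered expansions in boson amplitude operators," *Phys. Rev.*, vol. 177, pp. 1857–1881, 1969.

## Appendix

### A. A Basis with a Nearly Coherent Sum

The following vectors have the Gram matrix of fractional Gaussian noise with Hurst index $H$. The angle estimate is the classical argument of [22], included for completeness.

**Lemma A.1 (Separation of Past and Future).** *For $H\in(1/2,1)$, the space $\mathbb F^s$ has a basis of unit vectors $w_1,\dots,w_s$ with $\|\sum_iw_i\|=s^H$ such that*

$$\|p-p'\|\ge\sin(\pi H)\,\|p\|$$

*for all $j\in[s]$, $p\in\operatorname{span}(w_1,\dots,w_{j-1})$ and $p'\in\operatorname{span}(w_j,\dots,w_s)$.*

*Proof.* On compactly supported step functions on $\mathbb R$, define

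$$\langle u,v\rangle=H(2H-1)\iint|x-y|^{2H-2}u(y)\overline{v(x)}\,dx\,dy.$$

Put $\varphi=\pi(H-1/2)\in(0,\pi/2)$. Let $k(x)=x^{2H-2}$ for $x>0$ and $k(x)=0$ otherwise. Its Fourier transform is $\Gamma(2H-1)|\xi|^{1-2H}e^{-\mathrm i\varphi\operatorname{sgn}\xi}$. Plancherel's formula applies to this kernel, as one sees by damping it with $e^{-rx}$ and letting $r\downarrow0$. Since $|x|^{2H-2}=k(x)+k(-x)$, there is $c_H>0$ with

$$\langle u,v\rangle=c_H\int|\xi|^{1-2H}\,\hat u\,\overline{\hat v}\,d\xi.$$

The form is therefore an inner product.

Let $w_i$ be the indicator of $[i-1,i]$, and identify $\operatorname{span}(w_1,\dots,w_s)$ isometrically with $\mathbb F^s$. Direct integration shows that the indicator of an interval of length $b$ has norm $b^H$. This proves both norm claims.

The support of $p$ lies to the left of that of $p'$, so $\iint k(x-y)p'(y)\overline{p(x)}\,dx\,dy=0$. Subtracting a multiple of the Fourier form of this identity gives

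$$\langle p',p\rangle=c_H\int|\xi|^{1-2H}\big(1-e^{-\mathrm i\varphi\operatorname{sgn}\xi}\cos\varphi\big)\,\widehat{p'}\,\overline{\hat p}\,d\xi.$$

The factor in parentheses has modulus $\sin\varphi$. By Cauchy–Schwarz, $|\langle p',p\rangle|\le\sin\varphi\,\|p\|\|p'\|$. Hence $\|p-p'\|\ge\cos\varphi\,\|p\|$, and $\cos\varphi=\sin\pi H$. ∎

### B. Test Vectors for the Creation Operator

On rapidly decreasing sequences in $\ell^2$, let $a^*e_j=\sqrt{j+1}\,e_{j+1}$ and $ae_j=\sqrt j\,e_{j-1}$. We use the following standard properties of the displacement operators $U_z=\exp(za^*-\bar za)$, $z\in\mathbb C$; see [25]. They are unitary and preserve rapid decrease, and the orthonormal vectors $e_k^z=U_ze_k$ satisfy

$$(a-z)e_k^z=\sqrt k\,e_{k-1}^z,\qquad(a^*-\bar z)e_k^z=\sqrt{k+1}\,e_{k+1}^z.\tag{12}$$

Moreover, if $\omega$ is area measure on $\mathbb C$ divided by $\pi$, then

$$\int_{\mathbb C}|\langle v,e_k^z\rangle|^2\,d\omega(z)=\|v\|^2\quad\text{for all }v\in\ell^2,\ k\ge0.\tag{13}$$

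**Lemma A.2 (Logarithmic Overlap).** *For every nonzero $v\in\operatorname{span}(e_0,\dots,e_{s-1})$, there are $z\in\mathbb C$, a rapidly decreasing $y\in\ell^2$, and $m>\|v\|^2\ln s/(16s)$ such that*

$$\langle y,v\rangle=\|(a^*-\bar z)y\|^2=m,\qquad\|y\|^2\le m.$$

*Proof.* Fix $k<s$. By (12),

$$\bar z\langle v,e_k^z\rangle=\langle a^*v,e_k^z\rangle-\sqrt k\,\langle v,e_{k-1}^z\rangle.$$

By (13), the $L_2(\omega)$ norm of this function of $z$ is at most $\|a^*v\|+\sqrt k\|v\|\le2\sqrt s\|v\|$. Markov's inequality then shows that the disc $|z|^2\le8s$ carries at least half of the integral in (13). This disc has $\omega$-measure $8s$. Averaging over it, we find a point $z$ with

$$m:=\sum_{k=0}^{s-1}\frac{|\langle v,e_k^z\rangle|^2}{k+1}\ge\frac{\|v\|^2}{16s}\sum_{k=0}^{s-1}\frac1{k+1}>\frac{\|v\|^2\ln s}{16s}.$$

By (12) and orthonormality, the vector $y=\sum_{k=0}^{s-1}(k+1)^{-1}\langle v,e_k^z\rangle\,e_k^z$ has the stated properties. ∎
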